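# Bandits over Experts: On the Price of Off-the-Shelf Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online algorithms with two levels: the actions are split into groups, each group runs an experts algorithm, and a bandit algorithm decides which group acts. Mannor and Shamir proposed this design, called ExpBan, for learning with side-observations, and stated an $O(\sqrt T)$ regret bound for it. We show that this bound is false: on three actions, the regret can be $(1-o(1))T$. Replacing only one of the two components does not restore it. With exponential weights in the groups, every bandit algorithm has regret $\Omega(T/\log T)$. With EXP3 on top, every choice of experts algorithms has regret $\Omega(T^{2/3})$. We then determine what the design can achieve. Suppose each experts algorithm guarantees regret $\varphi(n)$ over any $n$ consecutive rounds in which it acts. For a constant number of groups, the optimal regret is then $\sqrt T\max_{n\le T}\varphi(n)/\sqrt n$, up to a factor $O(\log^{3/2}T)$. The upper bound comes from a new bandit algorithm that never reweights or withholds the groups' feedback and never restarts them.

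## 1 Introduction

In adversarial online learning, a player repeatedly picks one of $k$ actions and competes with the best fixed action over $T$ rounds. Mannor and Shamir [1] introduced the version in which playing an action also reveals the rewards of its neighbors in a graph. A complete graph gives the experts problem, and a graph without edges gives the bandit problem.

Their first algorithm, ExpBan, is built from standard solutions to these two extremes. It partitions the graph into $c$ cliques, runs exponential weights inside each clique, and lets EXP3 [2] choose among the cliques. We call the inner algorithms *learners* and the outer one the *master*. Theorem 1 of [1] adds the regret bounds of the two levels and concludes that the regret is $O(\sqrt{cT\log k})$.

These bounds cannot be added. A learner sees only the rounds in which it is selected, so its guarantee covers only those rounds, while the regret counts all of them. The usual remedy is to alter the learners' feedback, for instance by importance weighting. In this paper, we ask how much can be achieved with the original design, in which the master does nothing except select.

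As a motivating example, consider a platform that routes each visitor to one of several advertising vendors. Every vendor trains its own system on the visitors it receives. The platform sees its revenue, but it cannot rescale a vendor's data or reset its model. We would like to know which guarantee the platform should demand from the vendors.

The answer turns out to be *strong adaptivity*: regret of order $\sqrt n$ over every $n$ consecutive selections. Our contributions are the following.

- We give a three-action instance on which ExpBan has regret $(1-o(1))T$. This refutes Theorem 1 of [1].
- We show that changing the master is not enough. With exponential weights at any learning rate, every master has regret $\Omega(T/\log T)$. For regularized or perturbed leaders in general, every master has regret $\Omega(T^{2/3})$.
- We show that changing the learners is not enough. Under EXP3, every choice of learners has regret $\Omega(T^{2/3})$, even if they use importance weights.
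- We present a master, HysBan, with regret $\tilde O(\sqrt{cT})$ for arbitrary strongly adaptive learners.
- We prove that for constant $c$, HysBan is optimal up to logarithmic factors under every concave guarantee on interval regret. For example, a guarantee of $\sqrt T$ on every interval yields the rate $T^{3/4}$.

These results do not affect the regret bounds for ELP, the second algorithm of [1]. The heuristic in [1] for tuning ELP relies on the same addition of bounds, but other ways to tune such algorithms are known [3].

### 1.1 Related Work

It is well known that a bandit master can starve its learners of data. Maillard and Munos [4] obtain $T^{2/3}$ rates through forced exploration. Agarwal et al. [5] obtain $\sqrt T$ rates with a log-barrier master, provided that the learners are stable under importance-weighted feedback. They also construct a special pair of learners that no master can combine. Our Theorem 2 gives an obstruction for exponential weights itself, and Theorem 5 quantifies the obstruction for every interval guarantee.

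Later adversarial combiners add bonuses to the master's rewards [6, 7], or feed subsampled data to copies of a learner [8]. Two-level algorithms over cliques appear in [9, 10]. All of these control what the learners are fed. In stochastic environments, selection alone is known to suffice [11]. We know of no earlier $\tilde O(\sqrt T)$ bound for selection alone against adversarial rewards, and of no earlier counterexample to Theorem 1 of [1].

Regret on intervals is studied in [12, 13, 14], and strong adaptivity was defined by Daniely et al. [15].

We borrow several ideas. The log-barrier update and the use of bonuses come from [5, 6, 7]. The slow recovery of algorithms driven by cumulative rewards is exploited in [16]. Trend-following strategies that profit from large swings appear in [17, 18], and our clipped variables are the *stop operators* of hysteresis theory [19]. Theorem 5 uses the batching argument for delayed feedback [20].

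## 2 Problem Setting

The actions $[k]$ are partitioned into cliques $C_1,\dots,C_c$. An oblivious adversary fixes rewards $g_i(t)\in[0,1]$, and the horizon $T$ is known. Playing an action reveals the exact rewards in its clique, which is the noiseless case of the model in [1]. In all our lower bounds, the graph has no edges between different cliques.

A *composition* consists of a master and one learner per clique. Round $t$ proceeds as follows.

1. Each learner $j$ prepares a distribution $\pi_j(t)$ over $C_j$, based on its past observations and possibly on $t$. We write $y_j(t)=\sum_{i\in C_j}\pi_{j,i}(t)g_i(t)$.
2. The master selects a learner $j_t$, and an action $i_t\sim\pi_{j_t}(t)$ is played.
3. The master observes only the number $g_{i_t}(t)$. Learner $j_t$ observes the rewards in its clique, and the other learners observe nothing.

The regret is
$$\max_i\sum_{t=1}^T g_i(t)-\mathbb E\Big[\sum_{t=1}^T g_{i_t}(t)\Big].$$

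A *profile* is a nondecreasing concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$. The learners *obey* $\varphi$ if, with probability one, for every $j$, every $i\in C_j$ and every interval $I\subseteq[T]$,
$$\sum_{t\in I:\,j_t=j}\big(g_i(t)-y_j(t)\big)\le\varphi\big(|\{t\in I:j_t=j\}|\big).\tag{1}$$
This condition concerns only rounds that the learner actually sees.

## 3 The ExpBan Algorithm

Let $G_3$ be the graph with cliques $\{1,2\}$ and $\{3\}$. On this graph, the tuning in [1] gives exponential weights a learning rate $\beta=\Theta(T^{-1/2})$, and gives EXP3 a parameter $\gamma=\Theta(T^{-1/2})$. All proofs are deferred to the appendix.

**Theorem 1.** *With this tuning, there is a reward sequence on $G_3$ for which ExpBan has regret $(1-o(1))T$.*

The adversary first teaches the learner to prefer action 2, and then teaches the master to prefer action 3. From then on, only action 1 pays. The learner sees this, but it is selected too rarely to change its preference.

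### 3.1 Changing the Master

Call a learner on $\{1,2\}$ *lead-based* if, at its $n$-th selection, it plays action 1 with probability $F(\beta_nD)$. Here $D$ is the total observed reward of action 2 minus that of action 1. The function $F:\mathbb R\to[0,1]$ is nonincreasing, the rates satisfy $\beta_1\ge\beta_2\ge\dots>0$, and both may depend on $T$. This covers following the regularized or perturbed leader with any preset nonincreasing rates. Exponential weights is the case $F(x)=1/(1+e^x)$.

**Theorem 2.** *On $G_3$, every composition with a lead-based learner has worst-case regret $\Omega(T^{2/3})$. For exponential weights, the regret is $\Omega(T/\log T)$, and it is $\Omega(T)$ whenever $\beta_{\lceil T/2\rceil}\ge18\log(T)/T$. The constants are absolute, and the master may know the learner's algorithm.*

The master cannot tell whether action 1 has become good without first paying to erase the lead of action 2.

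### 3.2 Changing the Learners

One might read ExpBan differently, and let the learners correct for the master's sampling. The next theorem rules out the stated bound under any such reading.

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. On a clique of $k_0$ actions plus one isolated action, every composition whose master is EXP3, with any $\gamma\in(0,1]$, has worst-case regret $\Omega(T^{2/3})$. If $\gamma=\Theta(T^{-1/2})$, the regret is $\Omega(T^{3/4})$. This holds even if the learners are told the master's probabilities.*

## 4 The HysBan Algorithm

We now describe a master that works with any learners obeying (1). Its name stands for "hysteresis bandit".

Let $p_j(t)$ be the probability of selecting learner $j$. While $p_j$ stays constant, the learner sees a fair sample of the rounds, and (1) transfers to all rounds. Each swing of $p_j$ distorts the sample, so the master compensates with a bonus. To pay for these bonuses, it follows recent trends at every amplitude. This earns a negative regret term that grows with the number of swings.

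Let $L=\lceil\log_2T\rceil$, and let $\delta_\ell=2^{-\ell}$ for $\ell\in[L]$. For each learner, the master keeps a log-weight $x_j$ and trend variables $h_{j,1},\dots,h_{j,L}$.

For each $j$, it also divides time into *blocks* at $L$ levels. The *span* of a sequence is its maximum minus its minimum. Round 1 opens a block at every level. Level $m$ *fires* after round $t$ if the span of $x_j$, over the current level-$m$ block together with round $t+1$, exceeds $\delta_m$. In that case, round $t+1$ opens a new block at every level $\ell\ge m$. Thus the blocks are nested, and $x_j$ has span at most $\delta_\ell$ on each level-$\ell$ block.

Let $n_{j,\ell}(t)$ be one plus the number of times $j$ was selected before round $t$ in the level-$\ell$ block containing $t$.

> **Algorithm 1: The HysBan Algorithm**
>
> **Input:** $B\ge1$ and $\eta>0$. Initialize $x_j(1)=-\log c$ and $h_{j,\ell}(1)=0$.
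>
> For $t=1,\dots,T$:
>
> 1. Let $H_j(t)=\frac1L\sum_\ell h_{j,\ell}(t)$ and $p_j(t)=e^{x_j(t)}(1+H_j(t))$.
> 2. Let $v_j(t)=6B\sum_\ell\delta_\ell/\sqrt{n_{j,\ell}(t)}$.
> 3. Select $j_t\sim p(t)$ and observe $g_{i_t}(t)$.
> 4. Let $u(t)=g_{i_t}(t)+v_{j_t}(t)$ and $\tilde u_j(t)=u(t)\mathbf 1\{j_t=j\}/p_j(t)$.
> 5. Define $x_j(t+1)$ by
> $$e^{-x_j(t+1)}=e^{-x_j(t)}-\eta\big(\tilde u_j(t)-\lambda(t)\big),$$
> and let $h_{j,\ell}(t+1)$ be $h_{j,\ell}(t)+x_j(t+1)-x_j(t)$ clipped to $[-\delta_\ell/3,\delta_\ell/3]$. Here $\lambda(t)\in[0,\tilde u_{j_t}(t)]$ is chosen so that $\sum_jp_j(t+1)=1$.

Step 5 amounts to finding the root of a monotone function of one variable.

**Theorem 4.** *Let $2\le c\le T$, and suppose that the learners obey a profile $\varphi$. Run HysBan with*
$$B=\max_{1\le n\le\lceil T/c\rceil}\frac{\varphi(n)}{\sqrt n},\qquad \eta=\frac1{140B}\sqrt{\frac c{LT}}.$$
*Then the regret is at most $430\,B\sqrt{cT}\,L^{3/2}$.*

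## 5 Lower Bound

The bound in Theorem 4 is governed by the learners' worst time scale, even when that scale is much shorter than $T$. The next theorem shows that this is unavoidable.

**Theorem 5.** *Let $\varphi$ be a profile and let $2\le c\le T$. Let $R$ be either of the quantities*
$$\frac{\sqrt T}{8}\max_{1\le n\le T}\frac{\varphi(n)}{\sqrt n},\qquad \frac c6\,\varphi(\lceil T/c\rceil).$$
*There are $c$ cliques with at most $2T$ actions in total, learners for them, and a family of reward sequences such that the following holds for every master. The learners obey $\varphi$ on all sequences in the family, and the regret is at least $R$ on one of them.*

The idea behind the first bound is that a learner with slack at scale $n$ can postpone its earnings by $n$ selections. The master then faces delayed feedback.

Theorems 4 and 5 match up to $O(\log^{3/2}T)$ for every profile when $c$ is constant. They also match for every $c$ when $\varphi(n)/\sqrt n$ is nondecreasing.

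## 6 Examples

First, consider strongly adaptive learners. A standard construction, recalled in Lemma 7, obeys $\varphi(n)=\min\{n,2\sqrt{n\log(kT^2)}\}$ on all reward sequences and does not use the round number. Together with HysBan, it gives regret
$$O\big(\sqrt{cT\log(kT)}\,\log^{3/2}T\big)$$
on any graph partitioned into $c$ cliques. So the rate stated in [1] is attainable by a composition, up to logarithmic factors, once both components are replaced.

Second, consider weaker guarantees. Each row below lists a profile and the optimal regret for constant $c$, with logarithmic factors omitted.

| Guarantee | Profile $\varphi(n)$ | Optimal regret |
|---|---|---|
| Regret $\sqrt T$ on every interval [13] | $\min\{n,\sqrt T\}$ | $T^{3/4}$ |
| Fixed-Share type bound [12], with the best $\beta$ | $\min\{n,\,1/\beta+\beta n\}$ | $T^{2/3}$ |
| Strong adaptivity [15] | $\sqrt n$ | $T^{1/2}$ |

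In the first row, the worst scale is $n\approx\sqrt T$. In the second, for $\beta\in[1/T,1]$, the maximum of $\varphi(n)/\sqrt n$ has order $\beta^{-1/2}+\beta\sqrt T$, which is minimized at $\beta\approx T^{-1/3}$. The first and third guarantees agree on the whole horizon, yet they lead to polynomially different regret.

## 7 Discussion

We showed that ordinary regret bounds do not survive selection by a bandit algorithm, and that strongly adaptive bounds do. For a constant number of learners, we determined the price of every concave interval guarantee up to logarithmic factors.

Several questions remain. First, we do not know whether any part of the factor $\log^{3/2}T$ is necessary. Second, for large $c$ and profiles whose worst scale is short, our bounds can differ by a further factor of up to $\sqrt c$. Third, Theorem 5 concerns what a guarantee implies, so it leaves open whether a master tailored to Fixed Share itself could beat $T^{2/3}$.

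## References

[1] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NIPS, 2011.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput., 2017.

[4] O.-A. Maillard and R. Munos. Adaptive bandits: Towards the best history-dependent strategy. AISTATS, 2011.

[5] A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[6] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[7] H. Luo, M. Zhang, P. Zhao and Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. COLT, 2022.

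[8] C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.

[9] C.-W. Lee, H. Luo and M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT, 2020.

[10] H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

[11] A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. Preprint, 2020.

[12] M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[13] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[14] A. Blum and Y. Mansour. From external to internal regret. JMLR, 2007.

[15] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[16] M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.

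[17] V. Vovk. Continuous-time trading and the emergence of volatility. Electron. Commun. Probab., 2008.

[18] M. Kapralov and R. Panigrahy. Prediction strategies without loss. NIPS, 2011.

[19] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[20] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

## A Proofs

Several proofs use random rewards. A lower bound on the average regret then holds for at least one fixed sequence.

### A.1 Proof of Theorem 1

Consider EXP3 choosing between a clique and an isolated action. It estimates each reward by the received reward divided by the selection probability, and by zero for the option not selected. Let $X(t)$ be the estimated total of the clique minus that of the isolated action after $t$ rounds. The clique is selected in the next round with probability
$$\frac{1-\gamma}{1+e^{-\gamma X(t)/2}}+\frac\gamma2\;\le\; e^{\gamma X(t)/2}+\frac\gamma2.\tag{2}$$

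**Lemma 1.** *Let $M(t)$ be $X(t)$ minus the sum of the conditional means of its increments. For every $\tau>0$, we have $\Pr(\max_t|M(t)|\ge\tau/2)\le16T/(\gamma\tau^2)$.*

*Proof.* Both selection probabilities are at least $\gamma/2$, so each increment of $X$ has conditional second moment at most $4/\gamma$. Apply Kolmogorov's inequality to the martingale $M$. ∎

Let $\tau=\lceil T^{0.9}\rceil$. The reward vector is $(0,1,0)$ for $\tau$ rounds, then $(0,0,1)$ for $2\tau$ rounds, and then $(1,0,0)$ until the end.

In the first phase $X\ge0$, so the clique is selected with probability at least $1/2$ in each round. With probability $1-o(1)$, the learner therefore ends this phase with lead $D\ge\tau/3$. The second phase leaves $D$ unchanged.

The conditional mean of an increment of $X$ is at most $1$ in the first phase and equals $-1$ in the second. By Lemma 1, $X(3\tau)\le-\tau/2$ with probability $1-o(1)$.

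Condition on both events. In the third phase, $X$ does not change until action 1 is played. Until then, by (2), the clique is selected with probability at most $\gamma$ for large $T$. The expected number of such selections is at most $\gamma T=o(\tau)$, so with probability $1-o(1)$ there are fewer than $\tau/6$.

Each of the first $\lfloor\tau/6\rfloor$ selections in this phase plays action 1 with probability at most $e^{-\beta\tau/6}=o(1/T)$. Hence, with probability $1-o(1)$, the third phase earns nothing. The expected total reward is $o(T)$, whereas action 1 earns $T-3\tau$. ∎

### A.2 Proof of Theorem 2

Let $R$ be the worst-case regret, let $T\ge72$, and write $\beta=\beta_{\lceil T/2\rceil}$. We have $R\ge1/2$, by rewarding only the least likely action of round 1 and giving zero rewards afterwards. We need two lemmas. The first penalizes a learner that often plays a trailing action, and the second penalizes one that rarely does.

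**Lemma 2.** *For every $x\in(0,1]$, we have $R\ge\frac12xT\,F(\beta xT)$.*

*Proof.* Use the rewards $(1-x,1,0)$ throughout. The $n$-th selection of the clique has expected regret $xF(\beta_nx(n-1))\le1$, and each play of action 3 has regret 1. Thus $R\ge\sum_{n=1}^TxF(\beta_nx(n-1))$. Each term with $n\ge\lceil T/2\rceil$ is at least $xF(\beta xT)$. ∎

**Lemma 3.** *Let $q=F(\beta T/36)$. Then $R\ge\min\{T,q^{-2}\}/30000$.*

*Proof.* We may assume that $q\le1/2$ and $R\le T/30000$. Set
$$\tau=\lfloor T/8\rfloor\ge T/9,\qquad \epsilon=16R/\tau\le1,\qquad m=\lceil544R\rceil\le546R\le\tau/4.$$
Define two environments, indexed by $\theta\in\{0,1\}$. The first $\tau$ rounds have rewards $(0,1,1-\epsilon)$. The remaining rounds have rewards $(\theta,Z_t,1/2)$, where the $Z_t$ are independent Bernoulli$(1/4)$ variables. Let $N_1$ and $N_2$ count the selections of the clique in the two phases, and let
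$$E=\{N_1>\tau/2,\ N_2<m\}.$$

*The event $E$ is likely when $\theta=0$.* Consider the first phase followed by zero rewards. The regret against action 2 shows that $\epsilon\,\mathbb E[\tau-N_1]\le R$. Hence $\Pr(N_1\le\tau/2)\le1/8$, and this holds in both environments.

In environment 0, the regret against action 3 is at least $-\epsilon\tau+\mathbb E_0[N_2]/4$. So $\mathbb E_0[N_2]\le68R$, and $\Pr_0(N_2\ge m)\le1/8$. Together, these give $\Pr_0(E)\ge3/4$.

*It is less likely when $\theta=1$.* If $\Pr_1(E)\ge1/2$, the regret against action 1 would be at least
$$-\tau+\frac12\Big(\frac{T-\tau}2-m\Big)\ge\frac T4-\frac{11\tau}8\ge\frac{5T}{64}>R.$$
Hence $\Pr_1(E)<1/2$.

*The master receives little information about $\theta$.* Consider its record of random choices and observed rewards. Stop the record after round $\tau$ if $N_1\le\tau/2$. Otherwise, stop it at the $m$-th selection of the clique in the second phase, or at round $T$ if there is no such selection. This record determines $E$.

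At every recorded selection in the second phase, the lead is at least $\tau/2-m\ge T/36$. The index of the selection is at most $\tau+m\le T/2$. So action 1 has probability at most $q$, whatever the learner has observed.

Given the master's past, the observed reward is therefore Bernoulli. Its mean $\mu_0$ lies in $[\frac{1-q}4,\frac14]$ in environment 0, and its mean $\mu_1$ lies in $[\frac14,\frac{1+3q}4]$ in environment 1. The KL divergence between these laws is at most
$$\frac{(\mu_0-\mu_1)^2}{\mu_1(1-\mu_1)}\le6q^2.$$
All other entries of the record have the same conditional law in both environments. By the chain rule and Pinsker's inequality, $1/4\le\sqrt{3q^2m}$. Thus $546R\ge m\ge1/(48q^2)$. ∎

We now prove the theorem. Lemma 2 with $x=1/36$ gives $R\ge Tq/72$. Using this when $q\ge T^{-1/3}$, and Lemma 3 otherwise, gives $R=\Omega(T^{2/3})$.

For exponential weights, if $\beta\ge18\log(T)/T$, then $q\le T^{-1/2}$ and Lemma 3 gives $R=\Omega(T)$. Otherwise, Lemma 2 with $x=1/(18\log T)$ gives $R\ge T/(36(1+e)\log T)$. ∎

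### A.3 Proof of Theorem 3

First give reward 0 to the clique and reward 1 to the isolated action throughout. The regret is at least $\gamma T/2$. Also, $-X(t)\ge0$ and $\mathbb E[-X(t)]=t$. For $t\le1/\gamma$, Markov's inequality shows that, with probability at least $1/2$, the left side of (2) is at least $1/(1+e)$. So the regret is also $\Omega(\min\{T,1/\gamma\})$.

It therefore suffices to prove a bound of $\Omega(\sqrt{T/\gamma})$ when $T^{-2/3}\le\gamma\le T^{-1/3}$ and $T$ is large. Set
$$\tau=\lceil16\sqrt{T/\gamma}\rceil=o(T),\qquad m=\lceil16\gamma T\rceil=o(T),\qquad\Delta=8\tau/T=o(1).$$
Note that $\Delta^2m\le64\cdot17^3$.

Use the rewards above for the first $\tau$ rounds. Afterwards, the isolated action pays $1/2$, and the clique actions pay independent Bernoulli rewards. Under $\Pr_0$, all their means are $1/2$. Under $\Pr_i$, action $i$ instead has mean $1/2+\Delta$. Let $E$ be the event that the clique is selected fewer than $m$ times after round $\tau$.

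Under $\Pr_0$, we have $X(t)=-\tau+M(t)$ for $t\ge\tau$. By Lemma 1 and (2), with probability at least $15/16$, the clique's selection probability is at most $\gamma$ throughout the second phase. The expected number of selections made with probability at most $\gamma$ is at most $\gamma T$. Markov's inequality now gives $\Pr_0(E)\ge7/8$.

We may generate the clique's second-phase reward vectors as an i.i.d. list, and reveal one entry per selection. Then $E$ depends only on the first $m$ entries and on independent internal randomness. On these entries, the likelihood ratios of $\Pr_1,\dots,\Pr_{k_0}$ to $\Pr_0$ are independent under $\Pr_0$. Each has mean 1 and second moment $(1+4\Delta^2)^m$. Hence
$$\chi^2\Big(\frac1{k_0}\sum_i\Pr\nolimits_i\,\Big\|\,\Pr\nolimits_0\Big)\le\frac{e^{4\Delta^2m}}{k_0}.$$
For a large enough absolute constant $k_0$, the total variation distance is at most $1/8$. Some $i$ then has $\Pr_i(E)\ge3/4$.

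Under $\Pr_i$, every second-phase round has nonnegative conditional expected regret against $i$, and each play of the isolated action costs $\Delta$. The regret is thus at least
$$-\tau+\tfrac34\Delta(T-\tau-m)=(5-o(1))\tau.\qquad∎$$

### A.4 Proof of Theorem 4

We need three lemmas. The first controls one update. The second shows that the bonuses cover a learner's regret over all rounds, including those it never sees. The third bounds the master's regret, with a negative term that will pay for the bonuses.

Let $U=7B$. Since $B\ge1$ and $c\le T$, we have $0\le u(t)\le U$ and $\eta U\le1/20$. Also, $|H_j(t)|\le1/6$. Write $\xi_j(t)=x_j(t+1)-x_j(t)$. Within a single round, we drop $t$ and use primes for round $t+1$.

**Lemma 4.** *The update is well defined, and $\sum_j\xi_j^2\le4\eta^2U^2$.*

*Proof.* Let $J=j_t$ and $\lambda\in[0,\tilde u_J]$. Then
$$1-e^{-\xi_J}=\eta e^{x_J}(\tilde u_J-\lambda)\in[0,\,1.2\,\eta U],$$
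so $0\le\xi_J\le1.3\,\eta U$. For $j\ne J$, the quantity $e^{-x_j}+\eta\lambda$ is positive and $\xi_j\le0$.

Each $p_j'$ is continuous and strictly increasing in $\xi_j$, and equals $p_j$ when $\xi_j=0$. So $\sum_jp'_j$ is at least 1 at $\lambda=0$ and at most 1 at $\lambda=\tilde u_J$. The required $\lambda$ therefore exists.

The change $H'_j-H_j$ lies between $0$ and $\xi_j$. This has two consequences. First, $\log(p_J'/p_J)\le(1+\frac65)\xi_J\le2.86\,\eta U$, so $p'_J/p_J-1\le3.3\,\eta U$. Second, neither term in
$$p_j'-p_j=(e^{x'_j}-e^{x_j})(1+H_j')+e^{x_j}(H'_j-H_j)$$
has sign opposite to $\xi_j$. Hence
$$(p_j'-p_j)(e^{-x_j}-e^{-x_j'})\ge\tfrac56(e^{\xi_j}+e^{-\xi_j}-2)\ge\tfrac56\xi_j^2.$$
Summing over $j$ and using $\sum_j(p'_j-p_j)=0$ gives
$$\tfrac56\sum_j\xi_j^2\le\eta\sum_j(p_j'-p_j)(\tilde u_j-\lambda)=\eta u\Big(\frac{p_J'}{p_J}-1\Big)\le3.3\,\eta^2U^2.\qquad∎$$

**Lemma 5.** *For every $j$ and every $i\in C_j$,*
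$$\sum_tg_i(t)\le\mathbb E\sum_t\tilde u_j(t)+B\sqrt{cT}+3.$$

*Proof.* We first claim that on any interval, the span of $h=h_{j,\ell}$ is at most that of $x_j$. Suppose $s<t$ and $h(t)>h(s)$. Let $s'$ be the last round in $[s,t)$ with $h(s')\le h(s)$. On $(s',t]$, the value of $h$ is above its lower limit, so clipping never raised it. Therefore
$$h(t)-h(s)\le h(t)-h(s')\le x_j(t)-x_j(s').$$
The case $h(t)<h(s)$ is symmetric, which proves the claim. It follows that $\log p_j$ has span at most $(1+\frac65)\delta_\ell\le3\delta_\ell$ on each level-$\ell$ block.

Let $r(t)=g_i(t)-y_j(t)-B\sqrt{c/T}$, and note that $r(t)\le1$. For an interval $I$, let $n_I$ be the number of selections of $j$ in $I$. Split these selections into consecutive groups of size $\lceil T/c\rceil$ and a remainder. Applying (1) to each part gives
$$\sum_{t\in I:\,j_t=j}r(t)\le B\sqrt{n_I},\tag{3}$$
since every full group contributes at most zero.

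Let $w(t)=1/p_j(t)$. Let $w_\ell(t)$ be the minimum of $w$ over the level-$\ell$ block containing $t$, and let $w_0=0$. Since the blocks are nested, $w_\ell-w_{\ell-1}$ is nonnegative and constant on each level-$\ell$ block. The span bound gives
$$w_\ell-w_{\ell-1}\le6\delta_\ell w_\ell,\qquad0\le w-w_L\le3\delta_Lw.$$
For $\ell=1$, the first inequality holds because $6\delta_1\ge1$.

Now write $w=(w-w_L)+\sum_\ell(w_\ell-w_{\ell-1})$, and apply (3) to every block. Using $\sqrt n\le\sum_{s=1}^ns^{-1/2}$ and $w_\ell\le w$, we obtain
$$\sum_{t:\,j_t=j}w(t)r(t)\le\sum_{t:\,j_t=j}w(t)\big(v_j(t)+3\delta_L\big).$$
This inequality holds pathwise. The quantities $w(t)$, $r(t)$ and $v_j(t)$ are fixed before $j_t$ is drawn, and $w(t)\mathbf 1\{j_t=j\}$ has conditional mean 1. Since $\delta_LT\le1$, we get
$$\mathbb E\sum_tr(t)\le\mathbb E\sum_tv_j(t)+3.$$
The lemma follows from $\mathbb E\tilde u_j(t)=\mathbb E[y_j(t)+v_j(t)]$. ∎

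Let $d_{j,\ell}(t)=h_{j,\ell}(t)+\xi_j(t)-h_{j,\ell}(t+1)$ be the amount removed by clipping, and define
$$V=\sum_{t,j,\ell}\frac{\delta_\ell}3\,|d_{j,\ell}(t)|.$$

**Lemma 6.** *For every $j$,*
$$\mathbb E\sum_t\big(\tilde u_j(t)-u(t)\big)\le\frac{c\,(1+\log(1+T))}\eta+8\eta U^2T-\frac{\mathbb EV}{\eta L}.$$

*Proof.* Fix a round, a learner and a level, and omit their indices. If $d\ne0$, then $h'=\pm\delta/3$ with the sign of $d$. So $(h+\xi)^2=(h'+d)^2\ge h'^2+2\delta|d|/3$, that is,
$$h\xi\ge\frac{h'^2-h^2}2+\frac\delta3|d|-\frac{\xi^2}2.$$
By Lemma 4, $|\xi_j|\le1$, and hence $1-e^{-\xi_j}\ge\xi_j-\xi_j^2$. Therefore
$$\eta p_j(\tilde u_j-\lambda)=(1+H_j)(1-e^{-\xi_j})\ge\xi_j-2\xi_j^2+\frac1L\sum_\ell\Big(\frac{(h_{j,\ell}')^2-h_{j,\ell}^2}2+\frac{\delta_\ell}3|d_{j,\ell}|\Big).$$
Sum over learners and rounds. The squared trend variables start at zero, so they telescope to a nonnegative quantity. With Lemma 4, this gives
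$$\eta\sum_t\big(u(t)-\lambda(t)\big)\ge-\sum_{a=1}^c\log\frac{e^{-x_a(T+1)}}c-8\eta^2U^2T+\frac VL.\tag{4}$$
The update rule also gives, for every $j$,
$$\eta\sum_t\big(\tilde u_j(t)-\lambda(t)\big)=c-e^{-x_j(T+1)}\le c.\tag{5}$$
Since $\mathbb E\lambda(t)\le\mathbb E\tilde u_{j_t}(t)\le cU$, the equality in (5) implies $\mathbb Ee^{-x_a(T+1)}\le c(1+\eta UT)\le c(1+T)$ for every $a$. Subtract (4) from (5), take expectations, and apply Jensen's inequality to the logarithms. ∎

We now prove the theorem. It remains to bound the total bonus in terms of $V$.

Let $M_{j,m}$ be the number of times level $m$ fires for learner $j$. When it fires at the end of a block $[s,t]$, the span of $x_j$ on $[s,t+1]$ exceeds $\delta_m$. The span of $h_{j,m}$ is at most $2\delta_m/3$, and the increments of $x_j-h_{j,m}$ are the numbers $d_{j,m}$. So $\sum_{t'=s}^t|d_{j,m}(t')|\ge\delta_m/3$. Blocks at one level are disjoint, and hence
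$$V\ge\frac19\sum_{j,m}\delta_m^2M_{j,m}.$$

The number $K_{j,\ell}$ of level-$\ell$ blocks is at most $1+\sum_{m\le\ell}M_{j,m}$. Summing a geometric series,
$$\sum_{j,\ell}\delta_\ell^2K_{j,\ell}\le\frac c3+\frac43\sum_{j,m}\delta_m^2M_{j,m}\le\frac c3+12V.$$

Consider a level-$\ell$ block in which its learner is selected $n$ times. Its contribution to $\sum_tv_{j_t}(t)$ is at most
$$12B\delta_\ell\sqrt n\le\frac{\delta_\ell^2}{12\eta L}+432\,\eta LB^2n.$$
At each level, these counts $n$ sum to $T$ over all learners and blocks. Thus
$$\sum_tv_{j_t}(t)\le\frac c{36\eta L}+\frac V{\eta L}+432\,\eta B^2L^2T.\tag{6}$$

Finally, recall that $g_{i_t}(t)=u(t)-v_{j_t}(t)$, and combine Lemma 5, Lemma 6 and (6). The terms in $V$ cancel. Since $1+\log(1+T)+\frac1{36}\le3L$ and $8U^2=392B^2$, the regret is at most
$$B\sqrt{cT}+3+\frac{3cL}\eta+824\,\eta B^2L^2T\le430\,B\sqrt{cT}\,L^{3/2}.\qquad∎$$

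### A.5 Proof of Theorem 5

For an integer $n\ge1$, put $\Delta=\varphi(n)/n\le1$. Since $\varphi$ is concave and nondecreasing,
$$\Delta\min\{N,n\}\le\varphi(N)\quad\text{for all }N\ge0.\tag{7}$$

**The first bound.** Fix $n\le T$, and let $m=\lfloor T/n\rfloor\ge T/(2n)$. Divide the first $mn$ rounds into $m$ batches of length $n$. All rewards after these batches are zero. Draw independent fair bits $\sigma_1,\dots,\sigma_m$.

The first clique has actions $a,e_1,\dots,e_T$. In a round $t$ of batch $b$, action $a$ pays $\Delta\sigma_b$, action $e_t$ pays $\Delta$, and the other actions $e_s$ pay zero. The second clique is a single action that pays $\Delta/2$ throughout the batches. Any further cliques are single actions that pay zero.

During the batches, the first learner acts as follows. At its $s$-th selection, it earns exactly what $a$ paid at its $(s-n)$-th selection, or zero if $s\le n$. It does so by playing either $e_t$ or some $e_{t'}$ with $t'\ne t$.

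Over any $N$ consecutive selections, its regret against $a$ telescopes to at most $\Delta\min\{N,n\}$. Its regret against any $e_s$ is at most $\Delta$. By (7), it obeys $\varphi$ under every master. The other learners have zero regret.

A batch contains at most $n$ selections, so the rewards the master sees in batch $b$ depend only on earlier batches. Its selections in batch $b$ are therefore independent of $\sigma_b$. In total, the first learner earns no more than $a$ pays on the rounds when that learner is selected. Hence the expected total reward of the composition is at most $mn\Delta/2$.

The better of $a$ and the second clique's action has expected total reward
$$\frac{mn\Delta}2+\frac{n\Delta}4\,\mathbb E\Big|\sum_{b=1}^m(2\sigma_b-1)\Big|.$$
By Khintchine's inequality with its sharp constant, the last expectation is at least $\sqrt{m/2}$. So the expected regret is at least $\frac18\varphi(n)\sqrt{T/n}$. It remains to choose the maximizing $n$.

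**The second bound.** Let $n=\lceil2T/c\rceil\le3T/c$. Each clique has two actions, and the first always pays zero. In sequence $j$, the second action of clique $j$ always pays $\Delta$, and every other action pays zero. Each learner plays its first action for its first $n$ selections, and its second action afterwards. By (7), the learners obey $\varphi$.

Run the master on the all-zero sequence. Fewer than $c/2$ learners are selected more than $n$ times. So some learner $j$ is selected at most $n$ times with probability at least $1/2$. On this event, the run on sequence $j$ with the same random bits is identical for the master, and earns nothing. No run on sequence $j$ earns more than $\Delta T$. Its regret is therefore at least
$$\Delta T/2\ge c\,\varphi(\lceil T/c\rceil)/6.\qquad∎$$

### A.6 A Strongly Adaptive Learner

For completeness, we recall a sleeping-experts construction in the style of [14, 15].

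**Lemma 7.** *Let $\Lambda=\log(kT^2)$. There is a learner whose regret over any $n$ consecutive selections is at most $2\sqrt{\Lambda n}$, on every reward sequence.*

*Proof.* Index time by the learner's own selections. For each interval $I\subseteq[T]$ and each action $i$, keep a weight $W_{I,i}$, initially 1. Let $\beta_I=\min\{1/2,\sqrt{\Lambda/|I|}\}$.

At selection $s$, play $i$ with probability $\pi_i$ proportional to $\sum_{I\ni s}\beta_IW_{I,i}$. Let $r_i(s)=g_i-\sum_a\pi_ag_a$. Then multiply $W_{I,i}$ by $1+\beta_Ir_i(s)$ for every $I\ni s$ and every $i$.

Since $\sum_i\pi_ir_i(s)=0$, the total weight never changes, so every weight is at most $e^\Lambda$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\sum_{s\in I}r_i(s)\le\Lambda/\beta_I+\beta_I|I|.$$
This equals $2\sqrt{\Lambda|I|}$ when $|I|\ge4\Lambda$. For shorter intervals, the trivial bound $|I|$ suffices. ∎

The learners in Theorem 5 can switch to this algorithm as soon as they see a reward vector that cannot occur in that round of their construction. The lower bound is unchanged, and their interval regret is then at most $\varphi(n)+1+2\sqrt{\Lambda n}$ on all reward sequences.
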